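\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zz}{\langle z\rangle}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Stochastic Maximum Principle with Control-dependent Exit Time\\ under Stable-like L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

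\noindent\textbf{Abstract}. We consider the optimal control of a jump diffusion, with smooth bounded coefficients that may depend in a Lipschitz way on the past of the noise, until it leaves a smooth domain or a fixed horizon is reached. Near the boundary the noise in the normal direction is assumed to be, to leading order, strictly stable with a fixed index $\alpha\in(1,2]$ and a fixed skewness, and its jumps satisfy density bounds. No ellipticity is needed in other directions. We prove a necessary stochastic maximum principle (SMP), for a general control set if the noise is not controlled and for a convex one if it is. The adjoint equation and the Hamiltonian condition are the standard ones, and an explicit transversality condition determines the adjoint process uniquely. If the stable noise has outward jumps, the terminal value is also the standard one, but the adjoint process need not be the standard solution of the equation. In a liquidation example it is a positive strict local martingale, whereas the standard solution is zero and violates the Hamiltonian condition.

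\section{Introduction}

The stochastic maximum principle (SMP) describes an optimal control through a backward stochastic differential equation (BSDE) along the optimal trajectory. For a fixed horizon the theory is well developed, see Bensoussan~\cite{Ben} and Peng~\cite{Peng} for diffusions, and Tang and Li~\cite{TL} and Framstad et al.~\cite{FOS} for jump diffusions. Many problems, however, end when an inventory is exhausted, a firm is ruined or a state leaves a domain. They are usually treated by dynamic programming, see for example Buckdahn and Nie~\cite{BN}. The obstacle to an SMP is that a variation of the control moves the terminal time.

Cesari and Zheng~\cite{CZ} address this obstacle for a liquidation problem in which the inventory has no noise and the other state variables are not controlled. They keep the usual adjoint BSDE and add a term to the Hamiltonian condition. The term is built from two limits whose existence is assumed. They also observe that the SMP of Cordoni and Di Persio~\cite{CD} does not take the variation of the hitting times into account, and they list a control-dependent jump diffusion model among the open questions. Such a model is the subject of the present paper.

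Some other works are related. In Yang~\cite{Yang} and Shi and Yang~\cite{SY} the terminal time depends on the control through an expectation and is therefore deterministic. For a nondegenerate diffusion with controlled drift one can vary the measure instead of the path, see Haussmann~\cite{Hau}, but this device is not available for pure jump noise. Crisan and Kohatsu-Higa~\cite{CK} represent the gradient of a killed diffusion semigroup without control or jumps. We know of no earlier SMP for the first exit time of a jump diffusion that accounts for the variation of that time.

Our main result (Theorem~\ref{thm:main}) is such an SMP. Let the domain be $\{\rho>0\}$, let $X$ be the optimal state and let $Q=\rho(X)$. We assume that near zero $Q$ is, to leading order, a time change of a fixed strictly stable process $S$ of index $\alpha\in(1,2]$. The coefficients are smooth, bounded and possibly random, and the control set is convex if the control enters the noise. We show that the Hamiltonian condition needs no additional term, provided the adjoint process $Y$ is selected by the transversality condition
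\begin{equation}\label{intro}
Y_t=\partial_xg(t,X_t)+s\,\frac{J_t-g(t,X_t)}{Q_t}\,\nabla\rho(X_t)+o(Q_t^{s-1})\quad\text{as }Q_t\downarrow0,\qquad s=\alpha\,\Pro(S_1<0).
\end{equation}
Here $g$ is the terminal payoff and $J_t$ is the expected remaining reward. The condition involves only the optimal trajectory, and no limit is assumed to exist.

The most interesting case is $s<1$, that is, $S$ has negative jumps. The state then leaves the domain by a jump, and almost every path keeps its exit time $\tau$ under all sufficiently small perturbations. This suggests that the standard SMP holds with $Y_\tau=\partial_xg(\tau,X_\tau)$. The equation and this terminal value are indeed correct, but the unique square integrable solution is in general the wrong one. Paths that nearly touch the boundary contribute at first order, and they make the true adjoint process fail to be of class (D). Theorem~\ref{thm:nature} says exactly when this happens.

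The proof rests on a boundary expansion of the value function (Proposition~\ref{p:boundary}) and on estimates weighted by the singular harmonic function $q^{s-1}$. Boundary expansions are known for elliptic nonlocal equations, see Ros-Oton and Serra~\cite{RS} for fully nonlinear symmetric operators and Dipierro et al.~\cite{DRSV} for linear non-symmetric ones. For the fractional Laplacian, the analytic counterpart of \eqref{intro} is due to Fall and Jarohs~\cite{FJ}, and singular harmonic functions are studied by Abatangelo~\cite{Aba}. These results do not cover our setting, which may be degenerate and non-Markovian, and we do not use any differentiability of the value function. The idea of measuring the defect of a strict local martingale on rare paths is classical, see Elworthy et al.~\cite{ELY}.

Section~\ref{s:model} contains the model and the two theorems. Section~\ref{s:example} solves a liquidation example in which the standard SMP fails. The proofs are in Section~\ref{s:proof}, and Section~\ref{s:concl} lists what remains open.

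\section{Model setup}\label{s:model}

Let $\Omega$ be the space of c\`adl\`ag paths $\omega:[0,\infty)\to\R^{m+m'}$ with $\omega_0=0$. Under $\Pro$ the coordinate process is $(W,L)$, where $W$ is a Brownian motion and $L_t=\int_0^t\!\int z\,\tilde N(dr,dz)$ is an independent L\'evy martingale with jump measure $N$ and L\'evy measure $\nu$. We put $\zz=1\wedge|z|$ and assume $\int|z|\zz\,\nu(dz)<\infty$. The filtration is the augmented natural one and $\E_\theta=\E[\,\cdot\,|\mathcal F_\theta]$. A control is a predictable process $\pi$ with values in a separable metric space $U$. The state $X=X^\pi$ in $\R^n$ solves
\begin{equation}\label{sde}
dX_t=\mu(t,X_t,\pi_t)\,dt+\sigma(t,X_t,\pi_t)\,dW_t+\int\gamma(t,X_{t-},\pi_t,z)\,\tilde N(dt,dz),\qquad X_0=x_0\in D,
\end{equation}
where $D=\{\rho>0\}$. With $Q_t=\rho(X_t)$ and $\tau=T\wedge\inf\{t:Q_t\le0\}$, the problem is
\begin{equation}\label{problem}
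v(0,x_0)=\sup_\pi\E\Big[g(\tau,X_\tau)+\int_0^\tau f(t,X_t,\pi_t)\,dt\Big].
\end{equation}
The functions $\mu,\sigma,\gamma,f$ may depend on $\omega$. They are jointly measurable and predictable for the raw filtration. The generator, which depends on $(t,\omega,u)$, is
\[
\cL\varphi(x)=\mu\cdot\nabla\varphi+\tfrac12\tr(\sigma\sigma^\top\nabla^2\varphi)+\int\big(\varphi(x+\gamma)-\varphi(x)-\gamma\cdot\nabla\varphi(x)\big)\,\nu(dz).
\]
Let $\omega\otimes_t\tilde\omega$ be the path that equals $\omega$ up to time $t$ and $\omega_t+\tilde\omega_{\cdot-t}$ afterwards, and let
\[
\osc_{t,t'}(\omega)=\sqrt{t'-t}+\sup_{t\le r\le t'}|\omega_r-\omega_t|.
\]
The following two assumptions hold with a constant $K\ge1$.

\begin{assumption}\label{a:smooth}
The functions $\mu,\sigma,f,\gamma/|z|$ are bounded by $K$ and continuous in $u$. Each $\phi\in\{\mu,\sigma,f,\gamma/\zz\}$ is $C^2$ in $x$, with first and second derivatives bounded by $K$, and
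\begin{equation}\label{memory}
|\phi(t'+r,\omega\otimes_{t'}\tilde\omega,\cdot)-\phi(t+r,\omega\otimes_t\tilde\omega,\cdot)|\le K\osc_{t,t'}(\omega),\qquad 0\le t\le t'<t'+r\le T.
\end{equation}
The functions $g\in C^4$ and $\rho\in C^3$ are deterministic. The derivatives of $g$ of orders $0$ to $4$, and those of $\rho$ of orders $1$ to $3$, are bounded by $K$.
\end{assumption}

Condition \eqref{memory} allows, for example, Lipschitz dependence on time, on $\omega_{t-}$ and on running maxima of the noise. Next, fix a real strictly stable process $S$ with generator
\[
\cS\psi(q)=\frac{k_0}2\psi''(q)+\int\big(\psi(q+w)-\psi(q)-w\psi'(q)\big)k(w)\,dw,\qquad k(w)=\frac{k_+\one_{w>0}+k_-\one_{w<0}}{|w|^{1+\alpha}}.
\]
Either $1<\alpha<2$, $k_0=0$, $k_\pm\ge0$ and $k_++k_->0$, or $\alpha=2$, $k_0=1$ and $k_\pm=0$. Put
\[
s=\alpha\,\Pro(S_1<0).
\]
Both $s$ and $\alpha-s$ lie in $[\alpha-1,1]$, and $s<1$ if and only if $k_->0$, see Bertoin~\cite[Chapter VIII]{Ber}. In the symmetric case $s=\alpha/2$.

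Given $(t,\omega,x,u)$ with $q=\rho(x)>0$, let $\Pi$ and $\Pi_1$ be the images of $\nu(dz)$ and $\zz\nu(dz)$ under the map $z\mapsto w=\rho(x+\gamma)-q$. Thus $\Pi$ is the jump intensity of $Q$.

\begin{assumption}\label{a:boundary}
We have $|\nabla\rho|\ge1/K$ on $\{0\le\rho\le1\}$. There is $\beta\in(0,(\alpha-1)/3]$ such that, for all $(t,\omega,x,u)$ with $q=\rho(x)>0$, the following holds.

(a) If $q<1$, then $\Pi$ and $\Pi_1$ have densities on $\{0<|w|\le2\}$, and for some $a=a(t,\omega,x,u)\in[1/K,K]$,
\[
|\sigma^\top\nabla\rho|^2=ak_0,\qquad|\Pi(w)-ak(w)|\le K|w|^{\beta-1-\alpha},\qquad\Pi_1(w)\le K|w|^{-\alpha}.
\]

(b) If $q\ge1$, then $\Pi$ has a density bounded by $K$ on $\{w:|q+w|\le1/2\}$.
\end{assumption}

\begin{remark}
The upper bound on $\beta$ is no restriction, since $\beta$ can be decreased. Here are three cases in which Assumption~\ref{a:boundary} holds.

First, let $\rho(x)=x_1$ and let the noise of the first coordinate be a stable or exponentially tempered stable process of index $\alpha\in(1,2)$. The other coordinates, such as prices and factors, may have any Brownian or jump noise allowed by Assumption~\ref{a:smooth}, or none.

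Second, let $D$ be smooth and bounded, with $\rho$ a multiple of the signed distance on $\{|\rho|\le3\}$. Let $\sigma=0$ and $\gamma=\Sigma(t,x,u)z$ with $\Sigma,\Sigma^{-1}$ bounded. Let $\nu(dz)=\chi(z)|z|^{-n-\alpha}dz$, where $\chi\ge0$ is Lipschitz with compact support and $\chi(0)=1$. Near the origin $w=\nabla\rho(x)\cdot\Psi(\gamma)$, where
\[
\Psi(y)=y+\big(\rho(x+y)-\rho(x)-\nabla\rho(x)\cdot y\big)\nabla\rho(x)/|\nabla\rho(x)|^2 .
\]
The local diffeomorphism $\Psi$ changes the density of $\gamma$ by a factor $1+O(|y|)$. Integration over hyperplanes gives $\Pi(w)=a|w|^{-1-\alpha}+O(|w|^{-\alpha})$ and $\Pi_1(w)=O(|w|^{-\alpha})$. The remaining jumps add a bounded density by the coarea formula.

Third, let $\alpha=2$ and let $|\sigma^\top\nabla\rho|$ be bounded below on $\{0<\rho<1\}$, with no jumps or with jumps of one of the two preceding kinds.
\end{remark}

Let $c$ be an optimal control, and let $X,Q,\tau$ correspond to it. For $0<\delta<\frac12\wedge\rho(x_0)$ and $t\le\tau$ define
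\begin{gather*}
\tau_\delta=T\wedge\inf\{t:Q_t\le\delta\},\qquad J_t=\E_t\Big[g(\tau,X_\tau)+\int_t^\tau f(r,X_r,c_r)\,dr\Big],\\
\hat Y_t=\partial_xg(t,X_t)+s\,\frac{J_t-g(t,X_t)}{Q_t}\,\nabla\rho(X_t)\one_{t<\tau}.
\end{gather*}
The Hamiltonian and the adjoint equation are
\begin{gather}
\cH(t,u,x,Y,Z,R)=f+\mu\cdot Y+\tr(\sigma^\top Z)+\int\gamma\cdot R(z)\,\nu(dz),\notag\\
-dY_t=\partial_x\cH(t,c_t,X_t,Y_t,Z_t,R_t)\,dt-Z_t\,dW_t-\int R_t(z)\,\tilde N(dt,dz).\label{bsde}
\end{gather}
The integral in $\cH$ is used only through its derivatives in $(x,u)$, which are taken under the integral sign.

Let $\pp=1+s/2$. We call a solution of \eqref{bsde} \emph{regular} on $[0,\theta]$ if $\sup_{t\le\theta}|Y_t|\in L^\pp$ and its martingale part, stopped at $\theta$, is a martingale bounded in $L^\pp$. A \emph{local solution} is a solution on $\bigcup_\delta[0,\tau_\delta]\supseteq[0,\tau)$ that is regular on each $[0,\tau_\delta]$. The \emph{standard solution} $Y^0$ is the regular solution on $[0,\tau]$ with $Y^0_\tau=\partial_xg(\tau,X_\tau)$. It is unique and bounded by Lemma~\ref{l:bsde}.

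Put $\eta=\beta^2/32$. Unless stated otherwise, constants $C$ depend only on $K,T,\nu,S,\beta$, the dimensions and any fixed exponents.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:boundary} hold, and let $c$ be optimal for \eqref{problem}.

(i) Exactly one local solution $(Y,Z,R)$ of \eqref{bsde} satisfies the transversality condition
\begin{equation}\label{trans}
|Y_{\tau_\delta}-\hat Y_{\tau_\delta}|\le\epsilon_\delta\,Q_{\tau_\delta}^{s-1}\one_{\tau_\delta<\tau}\quad\text{a.s., for some constants $\epsilon_\delta$ tending to $0$ as }\delta\downarrow0.
\end{equation}
Almost surely, for $t<\tau$,
\begin{equation}\label{rate}
|Y_t|\le C(1\wedge Q_t)^{s-1},\qquad|Y_t-\hat Y_t|\le C(1\wedge Q_t)^{s-1+\eta}.
\end{equation}
Moreover $\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big(v(0,x_0+\varepsilon y)-v(0,x_0)\big)\ge Y_0\cdot y$ for every $y\in\R^n$.

(ii) Suppose $\sigma$ and $\gamma$ do not depend on $u$. Then, $dt\otimes\Pro$-a.e.\ on $\{t<\tau\}$, for all $u\in U$,
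\begin{equation}\label{smp}
f(t,X_t,u)+\mu(t,X_t,u)\cdot Y_t\le f(t,X_t,c_t)+\mu(t,X_t,c_t)\cdot Y_t.
\end{equation}

(iii) Suppose $U$ is a convex subset of a Euclidean space and $\mu,\sigma,f,\gamma/\zz$ are $C^2$ in $(x,u)$ with bounded first and second derivatives. Then, $dt\otimes\Pro$-a.e.\ on $\{t<\tau\}$, for all $u\in U$,
\begin{equation}\label{smp2}
\partial_u\cH(t,c_t,X_t,Y_t,Z_t,R_t)\cdot(u-c_t)\le0.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:nature}
Under the same assumptions, let $Y$ be the process of Theorem~\ref{thm:main}(i).

(i) Let $s<1$. Almost surely $Q_\tau\ne0$ and $\tau_\delta=\tau$ for small $\delta$. Hence $Y$ solves \eqref{bsde} on $[0,\tau]$, with $Y_\tau=\partial_xg(\tau,X_\tau)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $Y=Y^0$;
\item[(b)] $Y$ is of class (D);
\item[(c)] $|J_t-g(t,X_t)|\le C'(1\wedge Q_t)^{s+\eta}$ for $t<\tau$, with some constant $C'$.
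\end{enumerate}
They all fail if $f+\partial_tg+\cL g$ has constant sign and is bounded away from zero, and $\rho(x_0)$ is small enough.

(ii) Let $s=1$. Then $Y$ is bounded. On the event that $\tau_\delta<\tau$ for all $\delta$, the limit $\lambda_*=\lim_{t\uparrow\tau}(J_t-g(t,X_t))/Q_t$ exists and $Y_{\tau-}=\partial_xg(\tau,X_\tau)+\lambda_*\nabla\rho(X_\tau)$. Outside this event $Y_\tau=\partial_xg(\tau,X_\tau)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} does not contain the theorem of \cite{CZ}, whose inventory has finite variation and so violates Assumption~\ref{a:boundary}. The two results also place the effect of the moving terminal time differently. In \cite{CZ} it is a term in the Hamiltonian condition. Here it is the difference $Y-Y^0$, which solves the homogeneous adjoint equation.
\end{remark}

\section{Example}\label{s:example}

A dealer sells at a rate $\pi_t\in[0,1]$ from an inventory that is also moved by customer orders:
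\[
dQ_t=-\pi_t\,dt+dL_t,\qquad Q_0=q_0>0.
\]
Here $L=S$ with $1<\alpha<2$ and $k_->0$, so that $s<1$. While the inventory is positive the dealer earns a fee at rate one, and receives the price $b(t,Q_t)$ for each unit sold. Thus $\rho(q)=q$, $g=0$ and $f=1+u\,b(t,q)$. We take $b\ge0$ smooth, with compact support in $[0,T)\times(0,\infty)$ and $b(0,q_0)>0$. Both assumptions hold.

Let $\vartheta_q=\inf\{r:q+L_r\le0\}$, and let $F$ be the distribution function of $-\inf_{r\le1}L_r$. This law has a density, see Doney and Savov~\cite{DS}. By scaling, the reward of never selling is
\[
\bar v(t,q)=\E[\vartheta_q\wedge(T-t)]=\int_0^{T-t}F(qr^{-1/\alpha})\,dr=\alpha q^\alpha\int_{q(T-t)^{-1/\alpha}}^\infty F(y)\,y^{-\alpha-1}\,dy.
\]
Hence $\bar v$ is $C^1$ on $[0,T)\times(0,\infty)$, and
\begin{equation}\label{exgrad}
\partial_q\bar v(t,q)=\frac\alpha q\,\E[\vartheta_q\one_{\vartheta_q<T-t}]>0.
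\end{equation}
We assume $b\le\partial_q\bar v$, which holds after multiplying $b$ by a small constant.

\begin{proposition}
The control $c\equiv0$ is optimal and $\bar v$ is the value function. The standard solution is $Y^0=0$, and it violates \eqref{smp}. The adjoint process of Theorem~\ref{thm:main} is
\[
Y_t=\frac{\alpha}{Q_t}\,\E_t[(\tau-t)\one_{\tau<T}]\quad\text{for }t<\tau,\qquad Y_\tau=0,
\]
and it is a strict local martingale.
\end{proposition}

\begin{proof}
Extended by zero, $\bar v$ is bounded and continuous. By the Markov property, $\bar v(t+r,q+L_r)+r$ is a martingale until $\vartheta_q\wedge(T-t)$. By translation invariance, the mollification $\bar v_j$ of $\bar v$ at scale $1/j$ solves $\partial_t\bar v_j+\cS\bar v_j=-1$ on $\{q>1/j,\ t<T-1/j\}$. Fix a control $\pi$, and let $\theta$ be the exit time of $(t,Q_t)$ from a compact subset of $[0,T)\times(0,\infty)$. Applying It\^o's formula to $\bar v_j$ and letting $j\to\infty$, we get
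\[
\bar v(0,q_0)=\E\Big[\bar v(\theta,Q_\theta)+\int_0^\theta\big(1+\pi_t\partial_q\bar v(t,Q_t)\big)dt\Big]\ge\E\int_0^\theta\big(1+\pi_tb(t,Q_t)\big)dt.
\]
Let $\theta\uparrow\tau$. Since $\pi\equiv0$ earns $\bar v(0,q_0)$, it is optimal. The same argument applies from any initial point.

Along $c\equiv0$ the driver of \eqref{bsde} vanishes, so $Y^0=0$. With $Y^0$, condition \eqref{smp} would give $b(t,Q_t)=0$, which is false for small $t$. The last assertion of Theorem~\ref{thm:main}(i) gives $Y_0=\partial_q\bar v(0,q_0)$. As $Y$ is a martingale on each $[0,\tau_\delta]$, \eqref{trans} and \eqref{super} below give $Y_t=\lim_{\delta\downarrow0}\E_t\hat Y_{\tau_\delta}$ for $t<\tau$. By the Markov property, this is the initial value of the adjoint process of the problem started at $(t,Q_t)$. Hence $Y_t=\partial_q\bar v(t,Q_t)$, and \eqref{exgrad} gives the formula. Finally, $Y_0>0=Y_\tau$.
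\end{proof}

\begin{remark}
With this $Y$, condition \eqref{smp} reads $b(t,Q_t)\le Y_t$, which is true. The factor $s$ in \eqref{intro} can also be checked directly. We have $\Pro(\vartheta_1>r)\sim C'r^{-s/\alpha}$ as $r\to\infty$ \cite[Chapter VIII]{Ber}. Therefore $\E[\vartheta_q\one_{\vartheta_q<T}]/\E[\vartheta_q\wedge T]\to s/\alpha$, that is, $q\,\partial_q\bar v/\bar v\to s$ as $q\downarrow0$.
\end{remark}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:nature}}\label{s:proof}

Assumptions~\ref{a:smooth} and~\ref{a:boundary} hold throughout. We first derive weighted estimates, then the boundary expansion of the value function, and finally we construct the adjoint process and vary the control.

We may assume $g=0$. Indeed, by It\^o's formula, replacing $(f,g)$ by $(f+\partial_tg+\cL g,0)$ subtracts a constant from the reward and $g(t,X_t)$ from $J_t$. The new running payoff satisfies the same assumptions, with a larger $K$. For a coordinate $y$ of $x$, or of $u$ in case (iii),
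\[
\partial_y(\cL g)=\cL\partial_yg+\partial_y\mu\cdot\partial_xg+\tr(\partial_y\sigma^\top\partial_{xx}g\,\sigma)+\int\partial_y\gamma\cdot\big(\partial_xg(t,x+\gamma)-\partial_xg(t,x)\big)\nu(dz).
\]
So subtracting $\partial_xg(t,X_t)$ from $Y$, and its martingale integrands from $Z$ and $R$, turns \eqref{bsde}--\eqref{smp2} into the same statements for the new problem.

We use one known formula, due to Rogozin~\cite{Rog}; see Profeta and Simon~\cite[Theorem A(a) and Section 5.2]{PS}, which includes the one-sided cases. Let $0<q<r$, and let $\vartheta$ be the exit time of $q+S$ from $(0,r)$. On $[r,\infty)$,
\begin{equation}\label{rogozin}
\Pro(q+S_\vartheta\in dy)=\Big(\frac qy\Big)^sm_q(dy),\qquad m_q(dy)=\frac{\sin\pi(\alpha-s)}{\pi}\Big(\frac{r-q}{y-r}\Big)^{\alpha-s}\frac{dy}{y-q}
\end{equation}
if $k_+>0$. If $k_+=0$, the first identity holds with $m_q$ the unit mass at $r$. In both cases $m_q$ is a probability measure.

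Write $q_+^p=q^p\one_{q>0}$. By scaling, $\cS q_+^p=\kappa(p)q^{p-\alpha}$ for $q>0$ and $-1<p<\alpha$. The formula for $\cS$ shows that $\kappa$ is strictly convex. By \eqref{rogozin}, $q_+^s$ is harmonic for $S$ on $(0,\infty)$, so $\kappa(s)=0$. Differentiating in $q$ gives $\kappa(s-1)=0$. Therefore
\begin{equation}\label{kappa}
\kappa(s-1)=\kappa(s)=0,\qquad\kappa<0\text{ on }(s-1,s),\qquad\kappa>0\text{ on }(s,\alpha).
\end{equation}
The same holds for $-S$, with $\alpha-s$ in place of $s$.

For a function $\psi$ of one variable we write $\cL\psi$ for $\cL(\psi\circ\rho)$. Note that $1+2\beta<\alpha$.

\begin{lemma}\label{l:gen}
Let $q=\rho(x)\in(0,1)$, $d\in(0,1]$ and $M>0$. Let $\psi$ be a Borel function that is $C^2$ on $[q-d/2,q+d/2]$, with $|\psi^{(j)}|\le Md^{-j}$ there for $j=0,1,2$. Suppose
\[
\int_{|w|\le y}|\psi(q+w)|\,dw\le My(y/d)^{1+\beta}\quad(d/2\le y\le2),\qquad|\psi(q+w)|\le Md^{-1-\beta}|w|\quad(|w|>2).
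\]
Then $|\cL\psi(x)-a\cS\psi(q)|\le CMd^{\beta-\alpha}$.
\end{lemma}

\begin{proof}
The difference equals
\[
\psi'(q)\,\cL\rho+\int\big(\psi(q+w)-\psi(q)-w\psi'(q)\big)\big(\Pi(dw)-ak(w)dw\big),
\]
and $|\cL\rho|\le C$. Both measures have bounded first moment on $\{|w|>2\}$. So this region and the first term contribute at most $CMd^{-1-\beta}\le CMd^{\beta-\alpha}$. By Taylor's formula and Assumption~\ref{a:boundary}(a), the region $|w|\le d/2$ contributes at most $CMd^{\beta-\alpha}$. A dyadic shell $|w|\asymp y$ with $d/2\le y\le2$ contributes at most $CM(y/d)^{1+\beta}y^{\beta-\alpha}$. These terms sum to at most $CMd^{\beta-\alpha}$.
\end{proof}

Fix a smooth nondecreasing $\ell:(0,\infty)\to(0,2]$ with $\ell(q)=q$ for $q\le1$ and $\ell$ constant on $[2,\infty)$. Put $h_p(q)=\ell(q)^p$ for $q>0$ and $h_p(q)=0$ for $q\le0$. Set $a=1$ where $\rho\ge1$, and define
\[
\Gamma_p=h_p(q)+|h_p'(q)|\,|\sigma^\top\nabla\rho|+\int|h_p(q+w)-h_p(q)|\,\Pi_1(dw).
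\]

\begin{lemma}\label{l:power}
Let $-1<p\le1+\beta$. On $D$,
\begin{equation}\label{power}
|\cL h_p-a\kappa(p)h_{p-\alpha}|+\Gamma_p\le Ch_{p+\beta-\alpha}.
\end{equation}
If $p<\alpha-1$, then also $\Gamma_p\le Ch_{p+1-\alpha}$.
\end{lemma}

\begin{proof}
For $q\ge1$ all terms are bounded, by Assumption~\ref{a:boundary}(b) and the integrability of $h_p$ at zero. Let $q<1$. Lemma~\ref{l:gen} applies with $d=q$ and $M=Cq^p$, and $\cS(h_p-q_+^p)$ is bounded on $(0,1)$. Since $p+\beta<\alpha$, this proves the bound on $\cL h_p$.

In $\Gamma_p$, the Brownian term and the region $|w|\le q/2$ give at most $Cq^{p+1-\alpha}$. For $\alpha<2$ this follows from the bound on $\Pi_1$, and for $\alpha=2$ from $\int|w|\,\Pi_1(dw)\le C$. The remaining region gives at most
\[
C+Cq^{p+1-\alpha}\int_{1/2<|y|\le2/q}\big(1+(1+y)_+^p\big)|y|^{-\alpha}\,dy.
\]
This is at most $Cq^{p+1-\alpha}$ if $p<\alpha-1$, and at most $C\log(2/q)$ otherwise.
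\end{proof}

We say that a process $F$ has \emph{size} $G$ if $dF=F^1dt+F^2dW+\int F^3(z)\tilde N(dt,dz)$, with $|F^1_t|+|F^2_t|\le G_t$ and $|F^3_t(z)|\le G_{t-}\zz$. A vector process $\zeta$ is \emph{linear} if it has size $C|\zeta|$. Constants may be appended to $\zeta$ as further components. By Kunita's inequality \cite[Section 4.4]{App} and Gronwall's lemma,
\begin{equation}\label{moments}
\E_\theta\sup_{\theta\le t\le T}|\zeta_t|^j\le C_j|\zeta_\theta|^j,\qquad j\ge2.
\end{equation}
If $\zeta'$ consists of some components of $\zeta$, then $|\zeta'|^2$ has size $C|\zeta|^2$.

Until the optimal control is reintroduced, $X$ is the state under any control, and its drift may be replaced by any drift bounded by $K$. It\^o's formula applies to $h_p(Q)$ up to $\tau_\delta$. Indeed, only the last jump can reach the set where $h_p$ is not smooth, and its compensator is bounded. For a real process $F$ of size $G$, the product rule gives
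\begin{equation}\label{product}
\big|\text{drift of }h_p(Q)F-F\,\cL h_p\big|\le G\,\Gamma_p.
\end{equation}
Since $X$ is quasi-left-continuous, $\tau_\delta\uparrow\tau$ as $\delta\downarrow0$, and $\tau_\delta=\tau$ for small $\delta$ unless $Q_\tau=0$.

\begin{lemma}\label{l:weight}
Let $\theta\le\theta'\le\tau$ be stopping times, let $\zeta$ be linear, and let $\zeta'$ consist of some of its components. On $\{\theta<\tau\}$, for $s-1<p<s$,
\begin{align}
\E_\theta\int_\theta^\tau h_{p-\alpha}(Q_t)|\zeta_t|^2dt&\le Ch_p(Q_\theta)|\zeta_\theta|^2,\label{green}\\
\E_\theta\big[h_{s-1}(Q_{\theta'})|\zeta'_{\theta'}|^2\big]&\le Ch_{s-1}(Q_\theta)|\zeta'_\theta|^2+Ch_{s-\beta}(Q_\theta)|\zeta_\theta|^2,\label{super}\\
\E_\theta[\tau-\theta]&\le Ch_s(Q_\theta).\label{life}
\end{align}
Moreover $\Pro(\tau=T)\ge h_s(Q_0)/C$.
\end{lemma}

\begin{proof}
For each of the first three estimates we bound the drift of a nonnegative process. We then multiply the process by $e^{-Ct}$, stop it at $\tau_\delta$ and use Fatou's lemma as $\delta\downarrow0$.

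By \eqref{kappa}, \eqref{power} and \eqref{product}, the drift of $h_p(Q)|\zeta|^2$ is at most
\[
\big(-h_{p-\alpha}/C+Ch_{p+\beta-\alpha}\big)|\zeta|^2\le\big(-h_{p-\alpha}/(2C)+C'h_p\big)|\zeta|^2.
\]
This gives \eqref{green}. Next, $B=h_{s-1}+h_{s-1+\beta/2}$ is comparable to $h_{s-1}$, and
\[
\cL B\le-h_{s-1+\beta/2-\alpha}/C+Ch_{s-1+\beta-\alpha}\le CB.
\]
Both exponents in $B$ are below $\alpha-1$. So the drift of $B(Q)|\zeta'|^2$ is at most $CB|\zeta'|^2+Ch_{s-\alpha}|\zeta|^2$, and \eqref{green} with $p=s-\beta$ gives \eqref{super}.

Finally, $B_\pm=h_s\pm\frac12h_{s+\beta/2}$ are comparable to $h_s$. As $\kappa(s+\beta/2)>0$, \eqref{power} gives $\cL B_-\le-1+CB_-$ and $\cL B_+\ge-CB_+$. The first inequality yields \eqref{life}. Since $B_+$ is bounded and continuous, the second yields $B_+(Q_0)\le C\,\E B_+(Q_\tau)\le C\,\Pro(\tau=T)$.
\end{proof}

Let $v(t,\omega,x)$ be the value of the shifted problem with initial state $x$, horizon $T-t$ and coefficients $(r,\tilde\omega)\mapsto\phi(t+r,\omega\otimes_t\tilde\omega,\cdot)$. Put $v=0$ if $x\notin D$ or $t\ge T$. We often omit $\omega$. The preceding lemmas apply to the shifted problems with the same constants. In particular, \eqref{life} gives
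\begin{equation}\label{vbound}
|v(t,x)|\le Ch_s(\rho(x)).
\end{equation}

\begin{lemma}\label{l:dpp}
For every control $\pi$ and stopping time $\theta\le\tau$,
\begin{equation}\label{dpp}
\E_\theta\int_\theta^\tau f\,dt\le v(\theta,X_\theta),\qquad\E\Big[\int_0^\theta f\,dt+v(\theta,X_\theta)\Big]\le v(0,x_0).
\end{equation}
If $\sigma$ and $\gamma$ do not depend on $u$, the second inequality also holds when each $\phi\in\{\mu,f\}$ is replaced by the mixture $(1-\varepsilon)\phi(t,x,\pi_t)+\varepsilon\phi(t,x,\pi'_t)$ of two controls, where $\varepsilon\in[0,1]$.
\end{lemma}

\begin{proof}
This is the usual dynamic programming argument. For two state processes, \eqref{life} at the earlier exit time gives
\begin{equation}\label{taucont}
\E|\tau-\tau'|\le C\,\E\big[1\wedge\sup\nolimits_t|X_t-X'_t|^s\big].
\end{equation}
By stability of \eqref{sde}, the reward of each shifted problem is therefore continuous under convergence of controls in $dt\otimes\Pro$-measure. So $v$ is the supremum over a fixed dense sequence of controls, and it is measurable. Given $\mathcal F_\theta$, the increments of the noise after $\theta$ have law $\Pro$. Hence the conditional remaining reward of $\pi$ is the reward of a control in the shifted problem, which gives the first inequality. For the second, continue $\pi$ after $\theta$ with the first control of the sequence that is $\epsilon$-optimal at $(\theta,\omega,X_\theta)$, and let $\epsilon\downarrow0$.

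For a mixture, continue after $\theta$ in the same way. On $[0,\theta]$ replace the mixture by the control that equals $\pi'_t$ if the fractional part of $jt$ is less than $\varepsilon$, and $\pi_t$ otherwise. The indicators of these sets of times converge weakly to $\varepsilon$ as $j\to\infty$. By Gronwall's lemma the states converge uniformly in probability, and by \eqref{taucont} the rewards converge.
\end{proof}

It follows that $v(0,x_0)$ is the supremum over $\pi$ of the left side of the second inequality in \eqref{dpp}, for any choice of stopping times $\theta=\theta^\pi\le\tau$. The same holds for the shifted problems. Along an optimal control $J_\theta=v(\theta,X_\theta)$.

The next lemma shows that $v$ varies less along the boundary than across it.

\begin{lemma}\label{l:tangent}
Let $t\le t'$, $0<q\le1$ and $\rho(x),\rho(x')\in[q,2q]$. With $\Delta=\osc_{t,t'}(\omega)+|x-x'|$,
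\[
|v(t,\omega,x)-v(t',\omega,x')|\le C\big(q^{s-1}|\rho(x)-\rho(x')|+q^{s-(1+\beta)/2}\Delta+t'-t\big).
\]
\end{lemma}

\begin{proof}
Cutting both horizons to $(T-t')^+$ costs at most $C(t'-t)$. Run the two shifted problems with the same control and the same noise. By Assumption~\ref{a:smooth} and It\^o's formula, $\zeta=(Q-Q',X-X',\Delta)$ is linear, and $|\zeta_0|\le C\Delta$. Let $\theta=\tau\wedge\tau'$. By the Cauchy--Schwarz inequality, \eqref{life} and \eqref{green} with $p=s-\beta$, the expected rewards up to $\theta$ differ by at most
\[
C\,\E\int_0^\theta|\zeta_r|\,dr\le Cq^{s/2}q^{(s-\beta)/2}\Delta.
\]
On $\{\tau'<\tau\}$ we have $0<Q_\theta\le Q_\theta-Q'_\theta$. By \eqref{life} and \eqref{super}, the expected reward collected after $\theta$ on this event is, in absolute value, at most
\[
C\,\E\big[h_{s-1}(Q_\theta)|Q_\theta-Q'_\theta|\big]\le Cq^{(s-1)/2}\big(q^{s-1}|\rho(x)-\rho(x')|^2+q^{s-\beta}\Delta^2\big)^{1/2}.
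\]
The event $\{\tau<\tau'\}$ is symmetric. Take the supremum over controls.
\end{proof}

For $x\in D$ put $\lambda(t,\omega,x)=v(t,\omega,x)/h_s(\rho(x))$. This function is bounded by \eqref{vbound}.

\begin{proposition}\label{p:boundary}
For $t\le t'$ and $x,x'\in D$, with $\Delta$ as above,
\[
|\lambda(t,\omega,x)-\lambda(t',\omega,x')|\le C\big(\rho(x)+\Delta\big)^{\beta/8}.
\]
\end{proposition}

\begin{proof}
The vector field $\nabla\rho/(|\nabla\rho|^2\vee K^{-2})$ is bounded and Lipschitz. If $0<\rho(x)\le1$, its integral curve through $x$ has a parametrization $x[q]$, $0<q\le1$, with $\rho(x[q])=q$. Fix $(t,\omega,x)$. Put $\varphi(q)=v(t,\omega,x[q])$ on $(0,1]$ and $\varphi=0$ elsewhere. Then $|\varphi|\le Cq_+^s$, and $\varphi$ is continuous on $(-\infty,1)$ by Lemma~\ref{l:tangent}. We show that $\varphi$ is close to a harmonic function of $S$.

After time $T$, freeze the time argument of $\mu,\sigma,\gamma$ and put $f=0$. Let $0<q<r$ with $r\le1/2$ small. Start the shifted problem at $x[q]$ under any control, and let $\theta$ be the exit time of $Q$ from $(0,r)$. Put $d(y)=y\wedge(r-y)$. Below, It\^o's formula is applied up to the exit times from compact subintervals of $(0,r)$. By quasi-left-continuity, these times increase to $\theta$ and the corresponding values of $Q$ tend to $Q_\theta$.

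\textbf{Step 1.} Let $B(y)=y_+^\beta+(r-y)_+^\beta$. Since $0<\beta<s\wedge(\alpha-s)$, \eqref{kappa} for $S$ and $-S$ gives $\cS B\le-d^{\beta-\alpha}/C$ on $(0,r)$. Lemma~\ref{l:gen}, applied to each summand, gives $|\cL B-a\cS B|\le Cd^{2\beta-\alpha}$. So, for small $r$,
\begin{equation}\label{occupation}
\E\int_0^\theta d(Q_{t_1})^{\beta-\alpha}\,dt_1\le Cr^\beta,\qquad\text{and hence}\qquad\E\theta\le Cr^\alpha.
\end{equation}
Let $\Delta_\theta=\sqrt\theta+\sup_{[0,\theta]}|\tilde\omega|+|X_\theta-X_0|$. A jump of the noise with $|z|>1$ occurs by time $\theta$ with probability at most $C\E\theta$. Without these jumps, $(X,\tilde\omega)$ is the sum of a process with bounded drift and a martingale whose predictable bracket grows at a bounded rate. Doob's inequality gives the first of the bounds
\begin{equation}\label{displ}
\E[1\wedge\Delta_\theta^2]\le Cr^\alpha,\qquad\Pro(Q_\theta>y)\le Cy^{-\alpha}\E\theta\le C(r/y)^\alpha\quad(2r\le y\le1).
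\end{equation}
The second follows from the compensation formula.

\textbf{Step 2.} Let $\psi(y)=\E\varphi(y+S_\vartheta)$, where $\vartheta$ is the exit time of $y+S$ from $(0,r)$. Then $\psi=\varphi$ outside $(0,r)$. Inside, \eqref{rogozin} gives $\psi(y)/y^s=\int\varphi(y')(y')^{-s}m_y(dy')$. Differentiating the kernel, we find
\begin{equation}\label{psi}
\Big|\frac{d^j}{dy^j}\frac{\psi(y)}{y^s}\Big|\le C(r-y)^{-j},\qquad0<y<r,\quad j=0,1,2.
\end{equation}
The function $\psi$ is bounded. It is continuous at $0$, and also at $r$ because $m_y$ tends to the unit mass at $r$. By the strong Markov property, $\cS\psi=0$ on $(0,r)$. Lemma~\ref{l:gen} with $M=Cr^s$ gives $|\cL\psi|\le Cr^sd^{\beta-\alpha}$ there. By \eqref{occupation},
\begin{equation}\label{step2}
|\E\varphi(Q_\theta)-\psi(q)|\le Cr^{s+\beta}.
\end{equation}

\textbf{Step 3.} We compare $v_\theta=v(t+\theta,\omega\otimes_t\tilde\omega,X_\theta)$ with $\varphi(Q_\theta)$. Both vanish if $Q_\theta\le0$. The event $\{Q_\theta>1\}\cup\{\Delta_\theta>1\}$ has probability at most $Cr^\alpha$. In the remaining case $X_\theta$ and $x[Q_\theta]$ lie on the same level set of $\rho$, at distance at most $C\Delta_\theta$. By Lemma~\ref{l:tangent}, the Cauchy--Schwarz inequality and \eqref{displ},
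\begin{align*}
\E|v_\theta-\varphi(Q_\theta)|&\le Cr^\alpha+C\big(\E[Q_\theta^{2s-1-\beta}\one_{r\le Q_\theta\le1}]\big)^{1/2}r^{\alpha/2}\\
&\le Cr^\alpha+Cr^{s+(\alpha-1-\beta)/2}\le Cr^{s+\beta}.
\end{align*}
Here we used $2s-1-\beta<\alpha$ and $3\beta\le\alpha-1$. The expected running reward up to $\theta$ is $O(r^\alpha)$. All these bounds are uniform in the control, so Lemma~\ref{l:dpp} and \eqref{step2} give
\begin{equation}\label{step3}
|\varphi-\psi|\le Cr^{s+\beta}\quad\text{on }(0,r).
\end{equation}

\textbf{Step 4.} For small $q$ take $r=q^{1-\beta/4}$. If $q/2\le q'\le q$, then \eqref{psi} and \eqref{step3} give
\[
|\lambda(t,x[q])-\lambda(t,x[q'])|\le C\big(q/r+r^{s+\beta}q^{-s}\big)\le Cq^{\beta/4}.
\]
Summing over dyadic scales, and using that $\lambda$ is bounded, we obtain the bound $Cq^{\beta/4}$ for all $0<q'\le q\le1$.

Now let $\epsilon=\rho(x)+\rho(x')+\Delta\le C(\rho(x)+\Delta)$. We may assume $\epsilon\le1$. Move $x$ and $x'$ along their curves to the level $q=\sqrt\epsilon$. This changes each value of $\lambda$ by at most $C\epsilon^{\beta/8}$, and $|x[q]-x'[q]|\le C\epsilon$. By Lemma~\ref{l:tangent}, the two new values differ by at most $C\epsilon/q=C\sqrt\epsilon$.
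\end{proof}

From now on $X$ is the optimal state. We put $\lambda_t=J_t/h_s(Q_t)$ if $Q_t>0$, and $\lambda_t=0$ otherwise. At a stopping time $\theta\le\tau$ with $Q_\theta>0$ we have $\lambda_\theta=\lambda(\theta,X_\theta)$.

\begin{lemma}\label{l:over}
Let $\iota\in(0,1)$ and $A_\delta=\{|Q_{\tau_\delta}|\le\delta\}$. Then $Q_{\tau_\delta}\ne0$ a.s. With constants that may also depend on $x_0$,
\begin{equation}\label{over}
\E\big[|Q_{\tau_\delta}|^{s/2-1}\one_{A_\delta}\big]\le C\delta^{-s/2-\iota},\qquad\Big\|\sup_{t\le\tau_\delta}h_{s-1}(Q_t)\Big\|_\pp\le C/\delta.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{super}, the event $\{\delta/2<Q_{\tau_\delta}\le\delta\}$ contributes at most $C\delta^{-s/2}$ to the expectation. The interval $[-\delta,\delta/2]$ can be reached only by a jump from $Q_{t-}\ge\delta$. By Assumption~\ref{a:boundary}, the intensity of the landing point has a density at most $Ch_{-1-\alpha}(Q_{t-})$ on this interval. So $Q_{\tau_\delta}\ne0$ a.s., and the compensation formula bounds the remaining contribution by
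\[
C\delta^{s/2}\,\E\int_0^{\tau_\delta}h_{-1-\alpha}(Q_t)\,dt\le C\delta^{-s/2-\iota}\,\E\int_0^{\tau}h_{s-1+\iota-\alpha}(Q_t)\,dt.
\]
Now use \eqref{green}. The second estimate follows from the first with $\iota=1/2$, since $\pp(1-s)\le1-s/2$.
\end{proof}

\begin{lemma}\label{l:prop}
Let $\theta\le\tau_\delta$ be a stopping time, and let $F$ be a component of a linear process $\zeta$ on $[\theta,T]$ with $|\zeta_\theta|\le C$. On $\{\theta<\tau\}$,
\[
\big|\E_\theta\big[\lambda_{\tau_\delta}h_{s-1}(Q_{\tau_\delta})F_{\tau_\delta}\big]-\lambda_\theta h_{s-1}(Q_\theta)F_\theta\big|\le Ch_{s-1+\eta}(Q_\theta).
\]
\end{lemma}

\begin{proof}
By \eqref{super} we may assume $q=Q_\theta<1$. As $\kappa(s-1)=0$, the drift of $h_{s-1}(Q)F$ is bounded in absolute value by $Ch_{s-1+\beta-\alpha}(Q)(1+|\zeta|^2)$. Its local martingale part has an integrable supremum on $[\theta,\tau_\delta]$, by \eqref{moments} and \eqref{over}. Hence \eqref{green} gives, for $\theta\le\theta'\le\tau_\delta$,
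\begin{equation}\label{almost}
\big|\E_\theta[h_{s-1}(Q_{\theta'})F_{\theta'}]-q^{s-1}F_\theta\big|\le Cq^{s-1+\beta}.
\end{equation}
Let $\Xi=(X,W,L)$ and
\[
G_t=t-\theta+\frac{|\Xi_t-\Xi_\theta|^2}{1+|\Xi_t-\Xi_\theta|^2},\qquad\vartheta=\inf\{t\ge\theta:G_t\ge q^{\beta/2}/2\}.
\]
The process $(G,1)$ is linear and $G_\theta=0$. Using \eqref{super} at $\vartheta$, and then \eqref{almost} for $G$, we get
\[
\E_\theta\big[h_{s-1}(Q_{\tau_\delta})\one_{\vartheta\le\tau_\delta}\big]\le Cq^{-\beta/2}\,\E_\theta\big[h_{s-1}(Q_{\vartheta\wedge\tau_\delta})G_{\vartheta\wedge\tau_\delta}\big]\le Cq^{s-1+\beta/2}.
\]
If $\vartheta>\tau_\delta$ and $Q_{\tau_\delta}>0$, Proposition~\ref{p:boundary} applies with $\Delta\le Cq^{\beta/4}$ and gives $|\lambda_{\tau_\delta}-\lambda_\theta|\le Cq^\eta$. Thus
\[
\E_\theta\big[h_{s-1}(Q_{\tau_\delta})|\lambda_{\tau_\delta}-\lambda_\theta|^2\big]\le Cq^{s-1+2\eta}.
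\]
By the Cauchy--Schwarz inequality and \eqref{super}, replacing $\lambda_{\tau_\delta}$ by $\lambda_\theta$ in the statement costs at most $Cq^{s-1+\eta}$. Then \eqref{almost} finishes the proof.
\end{proof}

Below, derivatives of the coefficients are evaluated along $(X,c)$. The linearized equation is
\begin{equation}\label{lin}
d\xi_t=(\partial_x\mu\,\xi_t+\dot\mu_t)\,dt+(\partial_x\sigma\,\xi_t+\dot\sigma_t)\,dW_t+\int(\partial_x\gamma\,\xi_{t-}+\dot\gamma_t(z))\,\tilde N(dt,dz),
\end{equation}
where $\dot\mu,\dot\sigma,\dot\gamma/\zz$ are bounded and predictable. We call it homogeneous if they vanish. The first part of the next lemma belongs to the $L^p$ theory of BSDEs with jumps, see Kruse and Popier~\cite{KP}. We include the short proof for the linear case.

\begin{lemma}\label{l:bsde}
Let $\theta'\le\tau$ be a stopping time. For each terminal value in $L^\pp(\mathcal F_{\theta'})$, equation \eqref{bsde} has a unique regular solution on $[0,\theta']$, which depends continuously on that value. If $\theta\le\theta'$ and $\xi$ solves \eqref{lin} with $\xi_\theta$ bounded, then
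\begin{equation}\label{dual}
\E_\theta\Big[Y_{\theta'}\cdot\xi_{\theta'}+\int_\theta^{\theta'}\partial_xf\cdot\xi\,dt\Big]=Y_\theta\cdot\xi_\theta+\E_\theta\int_\theta^{\theta'}\Big(\dot\mu\cdot Y+\tr(\dot\sigma^\top Z)+\int\dot\gamma\cdot R\,d\nu\Big)dt.
\end{equation}
In particular $|Y^0|\le C$.
\end{lemma}

\begin{proof}
Let $\pp'\ge3$ be conjugate to $\pp$. For a martingale $M$ with integrands $Z,R$ we claim that
\begin{equation}\label{contraction}
\Big\|\int_{t_1}^{t_2}\Big(|Z|+\int|R|\zz\,d\nu\Big)dt\Big\|_\pp\le C(t_2-t_1)^{1/\pp'}\|M_{t_2}-M_{t_1}\|_\pp.
\end{equation}
For $Z$ this follows from the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. For $R$, take a bounded random variable $\chi\ge0$ and put $\chi_t=\E_t\chi$. With time integrals over $(t_1,t_2]$,
\[
\E\Big[\chi\iint|R|\zz\,d\nu\,dt\Big]=\E\iint\chi_{t-}|R|\zz\,dN\le\Big\|\Big(\iint|R|^2dN\Big)^{1/2}\Big\|_\pp\Big\|\Big(\iint\chi_{t-}^2\zz^2dN\Big)^{1/2}\Big\|_{\pp'}.
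\]
By the inequalities of Burkholder--Davis--Gundy, Kunita and Doob, the first factor is at most $C\|M_{t_2}-M_{t_1}\|_\pp$ and the second is at most $C(t_2-t_1)^{1/\pp'}\|\chi\|_{\pp'}$. This proves \eqref{contraction}.

By martingale representation and \eqref{contraction}, the Picard map for the driver $\partial_x\cH\,\one_{t\le\theta'}$ is a contraction in $L^\pp$ on short intervals. This gives existence, uniqueness and continuity. Identity \eqref{dual} follows from It\^o's formula for $Y\cdot\xi$, whose local martingale part has an integrable supremum by \eqref{moments} and \eqref{contraction}. The homogeneous case of \eqref{dual} bounds $Y^0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Put $\tilde Y_t=s\lambda_th_{s-1}(Q_t)\nabla\rho(X_t)$. This equals $\hat Y_t$ when $Q_t\le1$ or $t=\tau$. When $Q_t>1$, both processes are bounded.

\textbf{Step 1: uniqueness.} Let $Y,Y'$ be regular on $[0,\tau_\delta]$ and let $\theta\le\tau_\delta$. Apply \eqref{dual} to the homogeneous solution $\xi$ started at time $\theta$ from a unit vector, and apply \eqref{super} to $(\xi,1)$. This shows that, for a constant $\epsilon$,
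\begin{equation}\label{compare}
|Y_{\tau_\delta}-Y'_{\tau_\delta}|\le\epsilon\,h_{s-1}(Q_{\tau_\delta})\quad\Longrightarrow\quad|Y_\theta-Y'_\theta|\le C\epsilon\,h_{s-1}(Q_\theta).
\end{equation}
For two local solutions that satisfy \eqref{trans}, we may let $\epsilon\to0$ as $\delta\downarrow0$. So they coincide.

\textbf{Step 2: existence.} By \eqref{over}, $\tilde Y_{\tau_\delta}\in L^\pp$. Let $Y^\delta$ be the regular solution on $[0,\tau_\delta]$ with this terminal value. With $\theta$ and $\xi$ as in Step 1, the process $(\nabla\rho(X)\cdot\xi,\xi,1)$ is linear. By \eqref{green}, $\E_\theta\int_\theta^\tau|\xi|\,dt\le Ch_{s-1+\eta}(Q_\theta)$. Hence \eqref{dual} and Lemma~\ref{l:prop} give
\begin{equation}\label{key}
|Y^\delta_\theta-\tilde Y_\theta|\le Ch_{s-1+\eta}(Q_\theta)\one_{\theta<\tau},\qquad\theta\le\tau_\delta.
\end{equation}
Let $\delta'<\delta<\delta_1$. Since $Q_{\tau_\delta}\le\delta$ on $\{\tau_\delta<\tau\}$, \eqref{key} for $\delta'$ gives $|Y^{\delta'}_{\tau_\delta}-Y^\delta_{\tau_\delta}|\le C\delta^\eta h_{s-1}(Q_{\tau_\delta})$. By \eqref{compare} and \eqref{over}, $Y^\delta_{\tau_{\delta_1}}$ is Cauchy in $L^\pp$ as $\delta\downarrow0$. By Lemma~\ref{l:bsde}, the solutions converge on every $[0,\tau_{\delta_1}]$ to a local solution $(Y,Z,R)$. It inherits \eqref{key}, which gives \eqref{trans} and, by right-continuity, \eqref{rate}.

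\textbf{Step 3: the variation.} Fix $y\in\R^n$, $\delta_1$, and a control $\pi$ that equals $c$ after $\tau_{\delta_1}$. For $\phi\in\{\mu,\sigma,\gamma,f\}$ define
\[
\phi^\varepsilon(t,x)=\begin{cases}(1-\varepsilon)\phi(t,x,c_t)+\varepsilon\phi(t,x,\pi_t)&\text{in case (ii)},\\ \phi(t,x,c_t+\varepsilon(\pi_t-c_t))&\text{in case (iii)}.\end{cases}
\]
In case (iii) we require $\pi-c$ to be bounded. For the last assertion of (i) we simply take $\phi^\varepsilon(t,x)=\phi(t,x,c_t)$. Let $\dot\phi_t=\partial_\varepsilon\phi^\varepsilon(t,X_{t-})|_{\varepsilon=0}$. Let $X^\varepsilon$ solve the state equation with coefficients $\phi^\varepsilon$ from $x_0+\varepsilon y$, and let $\tau^\varepsilon$ be its terminal time. Let $\xi$ solve \eqref{lin} with $\xi_0=y$.

By Taylor's formula, $(X^\varepsilon-X,\varepsilon)$ and $(X^\varepsilon-X-\varepsilon\xi,|X^\varepsilon-X|^2,\varepsilon^2)$ are linear, uniformly in $\varepsilon$. In this step and the next, constants may depend on $x_0$ and on the variation. Put
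\[
\delta=\varepsilon^{1-\eta/2},\qquad\iota=s\eta/20,\qquad E_\varepsilon=\Big\{\sup_t|X^\varepsilon_t-X_t|\le\varepsilon^{1-\iota},\ \sup_t|X_t^\varepsilon-X_t-\varepsilon\xi_t|\le\varepsilon^{3/2}\Big\}.
\]
By \eqref{moments}, $\Pro(E_\varepsilon^c)=O(\varepsilon^j)$ for every $j$. Since $\varepsilon^{1-\iota}=o(\delta)$, we have $\tau^\varepsilon\ge\tau_\delta$ on $E_\varepsilon$ for small $\varepsilon$. Apply Lemma~\ref{l:dpp} to $X^\varepsilon$ at $\tau_\delta\wedge\tau^\varepsilon$. For the optimal control, equality holds in \eqref{dpp} at $\tau_\delta$. As $f$ and $v$ are bounded, we obtain
\[
v(0,x_0+\varepsilon y)-v(0,x_0)\ge\E\Big[\varepsilon\int_0^{\tau_\delta}(\partial_xf\cdot\xi+\dot f)\,dt+v(\tau_\delta,X^\varepsilon_{\tau_\delta})-v(\tau_\delta,X_{\tau_\delta})\Big]-o(\varepsilon).
\]
Let $\dot{\cH}=\dot f+\dot\mu\cdot Y+\tr(\dot\sigma^\top Z)+\int\dot\gamma\cdot R\,d\nu$. By \eqref{dual}, the last inequality becomes
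\begin{equation}\label{variation}
v(0,x_0+\varepsilon y)-v(0,x_0)\ge\varepsilon\Big(Y_0\cdot y+\E\int_0^{\tau_{\delta_1}}\dot{\cH}_t\,dt\Big)+\E\mathcal R_\varepsilon-o(\varepsilon),
\end{equation}
where $\mathcal R_\varepsilon=v(\tau_\delta,X^\varepsilon_{\tau_\delta})-v(\tau_\delta,X_{\tau_\delta})-\varepsilon Y_{\tau_\delta}\cdot\xi_{\tau_\delta}$.

\textbf{Step 4: the remainder.} We show that $\E|\mathcal R_\varepsilon|=o(\varepsilon)$. Since $\|Y_{\tau_\delta}\|_\pp\le C/\delta$, H\"older's inequality shows that $E_\varepsilon^c$ contributes $o(\varepsilon)$. On $E_\varepsilon$ write $q=Q_{\tau_\delta}$ and $q'=\rho(X^\varepsilon_{\tau_\delta})$. For small $\varepsilon$,
\[
|q'-q|+\varepsilon|\xi_{\tau_\delta}|\le C\varepsilon^{1-\iota}\le\delta,\qquad|q'-q-\varepsilon\nabla\rho(X_{\tau_\delta})\cdot\xi_{\tau_\delta}|\le C\varepsilon^{3/2}.
\]
If $\tau_\delta=T$ or $q<-\delta$, all three terms of $\mathcal R_\varepsilon$ vanish. Otherwise $A_\delta$ occurs, and $q\ne0$ a.s. We use the elementary inequality
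\begin{equation}\label{elem}
\big|(q')_+^s-q_+^s-s\,q_+^{s-1}(q'-q)\big|\le C|q'-q|^{1+s/2}|q|^{s/2-1}.
\end{equation}
It holds because the left side is at most $C|q'-q|^2|q|^{s-2}$ if $|q'-q|\le|q|/2$, and at most $C|q'-q||q|^{s-1}$ otherwise.

If $q<0$, then $Y_{\tau_\delta}=0$ and $|\mathcal R_\varepsilon|\le C(q')_+^s$, which \eqref{elem} controls. If $q>0$, Proposition~\ref{p:boundary} and \eqref{rate} give
\[
|v(\tau_\delta,X^\varepsilon_{\tau_\delta})-\lambda_{\tau_\delta}(q')_+^s|\le C\delta^{\eta+s}\le C\delta^{1+\eta}q^{s-1},\qquad|Y_{\tau_\delta}-\tilde Y_{\tau_\delta}|\le C\delta^\eta q^{s-1}.
\]
So in all cases, on $E_\varepsilon$,
\[
|\mathcal R_\varepsilon|\le C(\delta^{1+\eta}+\varepsilon^{3/2})\,h_{s-1}(q)+C\varepsilon^{(1-\iota)(1+s/2)}|q|^{s/2-1}\one_{A_\delta}.
\]
Take expectations and use \eqref{super} and \eqref{over}. The result is $o(\varepsilon)$, because
\[
(1-\eta/2)(1+\eta)>1,\qquad(1-\iota)(1+s/2)-(1-\eta/2)(s/2+\iota)\ge1+s\eta/8.
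\]

\textbf{Step 5: conclusion.} If the control is not varied, \eqref{variation} gives the last assertion of (i). With $y=0$ it gives $\E\int_0^{\tau_{\delta_1}}\dot{\cH}_t\,dt\le0$. Fix $u\in U$. Let $\pi=u$ on a predictable subset of $[0,\tau_{\delta_1}]$, on which $c$ is bounded in case (iii), and let $\pi=c$ elsewhere. On this subset $\dot{\cH}$ is the left side minus the right side of \eqref{smp}, respectively \eqref{smp2}, and outside it $\dot{\cH}=0$. The subset and $\delta_1$ are arbitrary, so the inequality holds a.e.\ on $\{t<\tau\}$ for this $u$. Separability of $U$ and continuity in $u$ complete the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:nature}.} (i) By \eqref{super},
\[
\Pro(\tau_\delta<\tau)\le\delta^{1-s}\,\E h_{s-1}(Q_{\tau_\delta})\to0.
\]
These events decrease as $\delta\downarrow0$, so almost surely $\tau_\delta=\tau$ for small $\delta$. Then $Q_\tau\ne0$ by Lemma~\ref{l:over}, and the terminal value follows from \eqref{trans}.

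Since $Y^0$ is bounded, (a) implies (b). Assume (b). By \eqref{rate} and the lower bound on $|\nabla\rho|$,
\[
\E\big[|\lambda_{\tau_\delta}|h_{s-1}(Q_{\tau_\delta})\big]\le C\,\E\big[|Y_{\tau_\delta}|\one_{\tau_\delta<\tau}\big]+C\delta^\eta\,\E h_{s-1}(Q_{\tau_\delta})\to0.
\]
Lemma~\ref{l:prop} with $F=1$ now gives $|\lambda_\theta|\le Ch_\eta(Q_\theta)$ on $\{\theta<\tau\}$, which is (c). Assume (c). On $\{\tau_\delta<\tau\}$,
\[
|Y^0_{\tau_\delta}-\hat Y_{\tau_\delta}|\le C(\delta^{1-s}+C'\delta^\eta)\,Q_{\tau_\delta}^{s-1}.
\]
So $Y^0$ satisfies \eqref{trans}, and (a) follows by uniqueness.

Under the sign condition, the reduced running payoff has constant sign and $|f|\ge f_0>0$. By Lemma~\ref{l:weight}, $|J_0|\ge f_0T\,\Pro(\tau=T)\ge f_0h_s(Q_0)/C$. By \eqref{rate}, $|Y_0|\ge f_0Q_0^{s-1}/C-CQ_0^{s-1+\eta}$ for $Q_0\le1$. This exceeds the bound on $Y^0$ when $Q_0$ is small, so (a) fails.

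(ii) Boundedness follows from \eqref{rate}. On the stated event, quasi-left-continuity gives $X_{\tau-}=X_\tau$ and $Q_{\tau-}=0$. Since $\omega$ and $X$ have left limits, Proposition~\ref{p:boundary} shows that $\lambda_t$ is Cauchy as $t\uparrow\tau$ through the rationals. By right-continuity it has a limit $\lambda_*$, and \eqref{rate} gives the formula for $Y_{\tau-}$. Outside this event, use \eqref{trans}.\hfill$\square$

\section{Conclusions}\label{s:concl}

We have obtained a necessary SMP for exit time control of jump diffusions whose normal noise at the boundary is stable-like, with a fixed index in $(1,2]$ and a fixed skewness. The whole effect of the control-dependent terminal time is contained in the transversality condition \eqref{intro}. If $s=1$, it changes the terminal value of the adjoint process on paths that reach the boundary continuously. If $s<1$, it leaves the terminal value unchanged and selects one solution of the adjoint equation, which is either the standard one or not of class (D).

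The proof does not cover an index $\alpha\le1$, where the drift is no longer of lower order, or a skewness that depends on the state or the control. Nonconvex control of the noise and sufficient conditions for optimality are also not treated here.

\end{document}
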